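# What eigenvalues contribute to the eigenspace bound for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenspace relaxation of de Klerk, Sotirov and Truetsch gives a lower bound for the traveling salesman problem (TSP) from a spectral decomposition of the distance matrix. We ask how much of this bound is due to the spectrum. For metric instances whose row sums vary enough, we show that the bound equals the sum of the row minima. Almost surely, this covers all large samples from a density with bounded support in $\mathbb R^d$, $d\ge2$. If the row sums are first equalized, the spectral constraints give the projected eigenvalue bound instead. For $n$ uniform points in $[0,1]^d$, $d\ge 2$, we prove that this bound is almost surely asymptotic to $\gamma_dn^{1-1/d}$, where $0.366<\gamma_2<0.508$ and $\gamma_d\to\sqrt e/\pi$ as $d\to\infty$.

**Keywords:** traveling salesman problem, quadratic assignment problem, eigenvalue bounds, random distance matrices.

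**AMS subject classification:** 90C22, 90C27, 60D05

## Introduction

We consider the TSP in its quadratic assignment form
$$\operatorname{opt}(B)=\min_{X\in\Pi_n}\tfrac12\operatorname{tr}(AXBX^\top),$$
where $A$ is the adjacency matrix of the $n$-cycle, $B$ is the distance matrix, and $\Pi_n$ is the set of permutation matrices. De Klerk, Sotirov and Truetsch [6] introduced a semidefinite programming (SDP) relaxation with one matrix variable for each eigenvector of $B$, and showed that symmetry makes it very cheap for the TSP. We denote its value by $\mathrm{ES}(B)$.

The first entry of [6, Table 6] is a gap of 39.7% for the TSPLIB instance gr17. The optimal tour of that instance has length 2085, and its off-diagonal row minima add up to 1258. This trivial bound also has a gap of 39.7%. So what do the eigenvalues contribute?

Earlier work does not settle this. Gutekunst and Williamson [9] proved that even a stronger SDP bound has an unbounded worst-case ratio, using specially constructed instances. The natural spectral benchmark is the projected eigenvalue bound $\mathrm{PB}(B)$ of Hadley, Rendl and Wolkowicz [10]. Wolff [14] recently studied it for the TSP. He found that it reaches 50–70% of the optimum on some small instances, that it can beat the two-nearest-neighbour bound, and that it is always an $\Omega(n^{-2})$ fraction of the optimum for Euclidean data.

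For uniform random points, limit theorems are known for the optimal tour [3] and for the Held–Karp bound [8], but to our knowledge not for an eigenvalue bound. Bogomolny, Bohigas and Schmit [4] studied the spectrum of a random distance matrix by heuristic and numerical methods. Bordenave [5] proved convergence of the bulk spectrum for compactly supported kernels, a class that excludes the distance.

Our contributions are as follows.

- Let $B$ be a metric of diameter one, and let $\sigma^2$ be the variance of its row means. If $n\sigma^2\ge100\max\{\operatorname{opt}(B),\sqrt n\}$, then $\mathrm{ES}(B)$ is *exactly* the sum of the row minima. The factor 100 cannot be replaced by one below $1/10$ (Section 2).
- For uniform points in $[0,1]^d$, $d\ge2$, the ratio $\mathrm{PB}(B)/n^{1-1/d}$ converges almost surely to a constant $\gamma_d$ (Section 3).
- We give explicit positive lower and upper bounds on $\gamma_d$, both tending to $\sqrt e/\pi$ (Section 4). The limiting fraction of the tour length captured by $\mathrm{PB}$ is therefore positive for every $d\ge2$, and asymptotic to $e\sqrt{2/(\pi d)}$ for large $d$. For $d\ge3$, $\gamma_d$ is smaller than the corresponding constant for the row minima.

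## 1 Spectral relaxations of the TSP

In this section we recall the two bounds and relate them.

Except in numerical constants and exponentials, $e$ denotes the all-ones vector. We put $J=ee^\top$, $H=I-J/n$ and $L=2I-A$, and write $\circ$ for the entrywise product. Distinct cities may be at distance zero. The row means of $B$, their mean and their variance are
$$r=Be/n,\qquad m=e^\top r/n,\qquad \sigma^2=\|r\|^2/n-m^2.$$
Let $a_u$ and $b_u$ be the least and greatest off-diagonal entries of row $u$, and let $\rho_u$ be the norm of that row. Their averages over $u$ are $\bar a,\bar b,\bar\rho$. The *row-minimum bound* is $\mathrm{RM}(B)=n\bar a$.

### 1.1 The eigenspace relaxation

Write $B=\sum_i\lambda_iq_iq_i^\top$, with orthonormal $q_i$ and $\lambda_1\ge\dots\ge\lambda_n$. Our results hold for every choice of eigenbasis. The bound $\mathrm{ES}(B)$ is the minimum of $\frac12\operatorname{tr}(AY)$ over doubly stochastic $X$ and symmetric $Y,Q_1,\dots,Q_n$ such that
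$$\begin{gathered}Q_i\succeq(Xq_i)(Xq_i)^\top,\qquad \operatorname{diag}(Q_i)=X(q_i\circ q_i),\qquad Q_ie=(e^\top q_i)Xq_i,\\ \sum_iQ_i=I,\qquad \sum_i\lambda_iQ_i=Y,\end{gathered}\tag{1}$$
$$(Xa)_u\le Y_{uv}\le(Xb)_u\qquad(u\ne v),\tag{2}$$
$$\Big(\sum_vY_{uv}^2\Big)^{1/2}\le(X\rho)_u\qquad(u=1,\dots,n).\tag{3}$$
Constraint (2) alone gives $\mathrm{ES}(B)\ge\mathrm{RM}(B)$. We write $\mathrm{ES}_0(B)$ for the value obtained when only the spectral constraints (1) are kept.

Let $\mathcal C$ be the space of symmetric circulant matrices with zero row sums. For a circulant $Z$ we write $Z[k]=Z_{u,u+k}$, and $|k|$ is the cyclic distance from $k\in\mathbb Z_n$ to 0. The average of a matrix $M$ over all cyclic shifts of its indices is $\operatorname{circ}(M)$.

Put $\varepsilon_i=\|Hq_i\|^2$, so that $\sum_i\varepsilon_i=n-1$. Call a family $R_1,\dots,R_n\in\mathcal C$ *admissible* if
$$R_i\succeq0,\qquad \operatorname{tr}R_i=\varepsilon_i,\qquad \sum_iR_i=H.$$

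**Lemma 1.1.** *An admissible family yields a solution of (1) with $X=J/n$ and $Y=mJ+\sum_i\lambda_iR_i$. Its objective value is $nY[1]$.*

*Proof.* Take $Q_i=(1-\varepsilon_i)J/n+R_i$. Since $(e^\top q_i)^2=n(1-\varepsilon_i)$, the first summand is $(Xq_i)(Xq_i)^\top$. Moreover $\operatorname{diag}(Q_i)=e/n$ and $Q_ie=(1-\varepsilon_i)e$, as required. Finally, $\sum_i(1-\varepsilon_i)=1$ and $\sum_i\lambda_i(1-\varepsilon_i)=nm$. □

### 1.2 The projected eigenvalue bound

Let $K=-HBH$, and let $\mu_1\ge\dots\ge\mu_{n-1}$ be its eigenvalues on $e^\perp$. The eigenvalues of $L/2$, in increasing order, are $\omega_j=1-\cos(2\pi\lceil j/2\rceil/n)$ for $0\le j<n$. The projected eigenvalue bound [10, 14] is
$$\mathrm{PB}(B)=\min\big\{\tfrac12\operatorname{tr}(KULU^\top):U^\top U=I,\ Ue=e\big\}=\sum_{j=1}^{n-1}\omega_j\mu_j.\tag{4}$$

The matrix $B^\circ=HBH+mJ$ has constant row sums and gives every tour the same length as $B$. The next observation is in the spirit of the SDP descriptions of eigenvalue bounds in [1, 7].

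**Proposition 1.2.** *For symmetric $B$ with zero diagonal, $\mathrm{ES}_0(B)\le\mathrm{PB}(B)=\mathrm{ES}_0(B^\circ)$.*

*Proof.* Both $B$ and $B^\circ$ have trace zero, and they have the same $K$ and $m$. By (1), $\operatorname{tr}Q_i=1$. Hence $\operatorname{tr}Y=0$, and the objective equals $-\frac12\operatorname{tr}(LY)$. If $U$ is optimal in (4), the admissible family $R_i=\operatorname{circ}(U^\top Hq_iq_i^\top HU)$ has value $\mathrm{PB}(B)$, for either matrix.

Conversely, let $Y$ satisfy (1) for $B^\circ$. Then $Ye=XB^\circ e=nm\,e$. For any orthonormal basis $(f_j)$, the matrix $(f_j^\top Q_if_j)_{ij}$ is doubly stochastic, so the spectrum of $Y$ is majorized by that of $B^\circ$. Removing the common eigenvalue $nm$, we see that the spectrum of $-Y$ on $e^\perp$ is majorized by $(\mu_j)$. Thus $-\frac12\operatorname{tr}(LY)\ge\sum_j\omega_j\mu_j$. □

## 2 Relation to the row-minimum bound

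In this section we show that unequal row sums can remove the whole contribution of the spectrum. If $\sigma>0$, the Perron vector $q_1$ is not parallel to $e$. Its component in $e^\perp$ carries the large weight $\lambda_1$, and the relaxation may place that component at the high frequencies of the cycle.

**Theorem 2.1.** *Let $B$ be a metric with largest entry 1, and suppose that*
$$n\sigma^2\ge100\max\{\operatorname{opt}(B),\sqrt n\}.$$
*Then $\mathrm{ES}(B)=\mathrm{RM}(B)$. If (2) is omitted, the value of the relaxation is at most $-n\sigma^2/50$.*

The second statement covers the reduced program displayed in [6, Theorem 4.3], which does not list (2).

*Proof.* Number the cities along an optimal tour and put $\ell=\operatorname{opt}(B)/n$. Since $r\in[0,1]^n$, we have $\sigma^2\le\min\{m,1/4\}$. Also $\bar a\le\ell\le\sigma^2/100$ and $n\sigma^4\ge10^4$.

*Step 1: three consequences of the variance.* The vector $r$ is the average of the rows of $B$. Therefore
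$$\bar b\ge\max_vr_v\ge(m^2+\sigma^2)/m\ge m+\sigma^2,\tag{5}$$
and $\bar\rho^2\ge\|r\|^2=n(m^2+\sigma^2)$. A matrix $Y$ from Lemma 1.1 has row sums $nm$, so it satisfies (3) whenever
$$\sum_{k\in\mathbb Z_n}(Y[k]-m)^2\le n\sigma^2.\tag{6}$$

Write $q=q_1$, $\varepsilon=\varepsilon_1$ and $\lambda=\lambda_1/n\in[m,1]$. Since $|\lambda_i|\le\lambda_1$,
$$\sigma^2\le\frac{\|r-\lambda e\|^2}{n}=\sum_{i\ge2}(1-\varepsilon_i)\Big(\frac{\lambda_i}n-\lambda\Big)^2\le4\lambda^2\varepsilon.\tag{7}$$

*Step 2: a smoothed tour.* Let $h=\lceil50m/\sigma^2\rceil$ and $\delta=h/(n-h)$. Then
$$50\le h\le51m/\sigma^2,\qquad h\ell\le m,\qquad \delta\le\sigma^2/100.$$
Define the circulant $T$ by $T[k]=\max\{1-|k|/h,0\}$. Its row sums are $h$. It is positive semidefinite, because $hT_{uv}$ counts the arcs of $h$ consecutive cities that contain both $u$ and $v$.

For $Z\in\mathcal C$, let $z$ be the row sum of $T\circ Z$, and set
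$$W(Z)=H(T\circ Z)H+\frac z{n-h}HTH=T\circ Z-\frac z{n-h}(J-T).$$
The first expression shows that the linear map $W:\mathcal C\to\mathcal C$ preserves positive semidefiniteness. The second shows that it preserves the diagonal and fixes $H$. Hence the family
$$R_i'=W\big(\operatorname{circ}(Hq_iq_i^\top H)\big)$$
is admissible. With $D=\operatorname{circ}(B)$, its matrix is $Y'=mJ+W(D-mJ)$.

We have $D[1]=\ell$, and $D[k]\ge\bar a$ for $k\ne0$. The triangle inequality gives $0\le D[k]\le|k|\ell\le m$ for $|k|\le h$. It follows that
$$Y'[k]=T[k]D[k]+(1-T[k])m'$$
for some $m'\in[m,(1+\delta)m]$. In particular,
$$\bar a\le Y'[k]\le m+\delta\quad(k\ne0),\qquad Y'[k]\ge m\quad(|k|\ge h),\qquad Y'[1]\le\ell+\frac{m'}h\le0.031\sigma^2.\tag{8}$$

We will also use the admissible family $R_i''=\varepsilon_iH/(n-1)$. Since $\sum_i\lambda_i\varepsilon_i=\operatorname{tr}(HB)=-nm$, all off-diagonal entries of its matrix $Y''$ equal $m''=nm/(n-1)\in[m,m+\delta]$.

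*Step 3: the Perron vector varies slowly along the tour.* By the triangle inequality,
$$\lambda_1|q(u)-q(v)|\le\sum_w|B_{uw}-B_{vw}|\,|q(w)|\le\sqrt n\,B_{uv}.$$
Thus $\sum_u(q(u)-q(u+1))^2\le\ell/\lambda^2$. The matrices
$$Z=(n/\varepsilon)\operatorname{circ}(Hqq^\top H),\qquad G=W(Z)=(n/\varepsilon)R_1'$$
are positive semidefinite with unit diagonal, so their entries lie in $[-1,1]$. By (7),
$$1-Z[1]\le\frac{\ell}{2\lambda^2\varepsilon}\le\frac{2\ell}{\sigma^2}\le0.02.$$
For this $Z$ we have $|z|/(n-h)\le\delta\le1$. Consequently
$$1-G[1]\le0.02+2/h\le0.06.\tag{9}$$

*Step 4: moving the Perron component.* Put
$$E=R_1'-\frac{\varepsilon}{2n}L=\frac\varepsilon n(G-L/2),\qquad t_1=-1,\qquad t_i=\frac{\varepsilon_i}{n-1-\varepsilon}\quad(i\ge2).$$
Then $E\in\mathcal C$, $\operatorname{tr}E=0$, $\sum_it_i=0$, and
$$\Lambda:=-\sum_i\lambda_it_i=\lambda_1+\frac{nm+\lambda_1\varepsilon}{n-1-\varepsilon}\ge\lambda_1.$$
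Choose
$$\kappa=\frac{\sigma^2}8,\qquad \theta=\frac{\kappa n}{\Lambda\varepsilon},\qquad p=\frac\kappa{m''-\bar a}.$$
By (7), $\theta\le1/2$. Since $m/2\le m''-\bar a\le2m$, we also have $p\le1/4$ and $\theta\varepsilon\le\kappa/m\le2p$.

We claim that
$$R_i=(1-p)R_i'+pR_i''+\theta t_iE$$
is admissible. Only semidefiniteness needs checking. First, $R_1\succeq(1-p-\theta)R_1'\succeq0$. For $i\ge2$, the inequality $L\preceq4H$ gives $E\succeq-2\varepsilon H/n$, and so
$$R_i\succeq\varepsilon_i\,p\Big(\frac1{n-1}-\frac4{n(n-2)}\Big)H\succeq0.$$

The corresponding matrix is $Y=(1-p)Y'+pY''-\kappa(G-L/2)$. As $pm''=p\bar a+\kappa$, for $k\ne0$ we get
$$Y[k]=(1-p)Y'[k]+p\bar a+\kappa(1-G[k])-\frac\kappa2\mathbf 1_{\{|k|=1\}}.$$
By (8) and (9),
$$Y[1]\le0.031\sigma^2-0.44\kappa\le-\sigma^2/50,$$
while
$$\bar a\le Y[k]\le m+\sigma^2/2\quad(|k|\ge2),\qquad Y[k]\ge m-\kappa\quad(|k|\ge h).\tag{10}$$

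*Step 5: interpolation.* The matrix $Y''$ also satisfies (10), and $Y''[1]\ge\bar a$. By taking a convex combination of $(R_i)$ and $(R_i'')$, we may therefore give $Y[1]$ any value in $[-\sigma^2/50,\bar a]$ while keeping (10).

For such a combination, $|Y[k]-m|\le\sigma^2/2$ if $|k|\ge h$. At the remaining indices, of which there are fewer than $2h$, we have $|Y[k]-m|\le2$. The left side of (6) is thus at most $8h+n\sigma^4/4\le n\sigma^2$, and (3) holds.

The choice $Y[1]=-\sigma^2/50$ proves the second statement. With $Y[1]=\bar a$, constraint (2) holds as well, by (5) and (10), and the objective value is $\mathrm{RM}(B)$. □

**Corollary 2.2.** *Let $d\ge2$, and let $B$ be the Euclidean distance matrix of $x_1,\dots,x_n\in\mathbb R^d$.*

*(i) There is a constant $C_d$ such that $\mathrm{ES}(B)=\mathrm{RM}(B)$ whenever the points have diameter 1 and $\sigma^2\ge C_dn^{-1/d}$.*

*(ii) If $x_1,x_2,\dots$ are drawn independently from a density with bounded support, then almost surely $\mathrm{ES}(B)=\mathrm{RM}(B)$ for all large $n$.*

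*Proof.* Part (i) follows from the classical estimate $\operatorname{opt}(B)=O(n^{1-1/d})$ for sets of diameter 1; see [13].

For (ii), the 1-Lipschitz functions $\frac1n\sum_j\|x-x_j\|$ converge almost surely to $f(x)=\mathbb E\|x-x_1\|$, uniformly on the support. Hence $\sigma^2\to\operatorname{Var}f(x_1)$. The function $f$ is strictly convex, since lines have probability zero. Each level set of $f$ thus meets each line at most twice and has measure zero, so $\operatorname{Var}f(x_1)>0$. Now rescale and apply (i). □

The next estimate shows that the threshold in Theorem 2.1 has the right order in $\operatorname{opt}(B)$.

**Proposition 2.3.** *If $B\neq0$ is a metric with $K\succeq0$, then*
$$\mathrm{ES}_0(B)\ge\sum_{j=1}^{n-1}\omega_{j-1}\mu_j-\frac{2n\sigma^2}m.$$

*Proof.* By interlacing, $-\lambda_{n+1-j}\ge\mu_j\ge0$. Let $f_0=e/\sqrt n,f_1,\dots,f_{n-1}$ be orthonormal eigenvectors of $L/2$, with eigenvalues $\omega_j$. For a solution of (1), the matrix $S_{ij}=f_j^\top Q_if_j$ is doubly stochastic, $S_{10}=1-\varepsilon_1$, and the objective is $-\sum_{ij}\lambda_i\omega_jS_{ij}$.

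By Birkhoff's theorem and rearrangement, the terms with $i\ge2$ add up to at least $\sum_j\omega_{j-1}\mu_j$. Those with $i=1$ add up to at least $-2\lambda_1\varepsilon_1$.

With $\lambda=\lambda_1/n$, we have $m\le(1-\varepsilon_1)\lambda$ and $m^2+\sigma^2\ge(1-\varepsilon_1)\lambda^2\ge m\lambda$. Hence $\lambda\varepsilon_1\le\lambda-m\le\sigma^2/m$. □

**Example 2.4.** Fix $0<\eta\le1/10$. Place two cities at each of $n/2$ sites, so that $\mathrm{RM}(B)=0$. Divide the sites into two groups with limiting proportions $p$ and $1-p$. Distinct sites are at distance $\eta$ within a group and at distance 1 otherwise.

Then $K\succeq0$, and $\mu_j\ge2\eta$ for $j<n/2$. As $n\to\infty$,
$$\frac{\operatorname{opt}(B)}n\to\frac\eta2,\qquad m\to\eta+2(1-\eta)p(1-p),\qquad \sigma^2\to(1-\eta)^2(1-2p)^2p(1-p).$$
Choose $p\in(1/4,1/2)$ so that the last limit is $\eta/20$. The limit of $m$ is at least $3/8$, so Proposition 2.3 gives
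$$\liminf_{n\to\infty}\frac{\mathrm{ES}(B)}n\ge\Big(1-\frac2\pi-\frac4{15}\Big)\eta>0.$$
Since $n\sigma^2/\operatorname{opt}(B)\to1/10$, the factor 100 in Theorem 2.1 cannot be replaced by one below $1/10$.

## 3 A limit theorem for the projected eigenvalue bound

By Proposition 1.2, equalizing the row sums raises the value of the spectral constraints to $\mathrm{PB}(B)$. In this section we show that this value obeys a limit law of Beardwood–Halton–Hammersley type.

**Theorem 3.1.** *Let $d\ge2$, and let $B_n$ be the Euclidean distance matrix of the first $n$ terms of a sequence of independent uniform points in $[0,1]^d$. There is a constant $\gamma_d$ such that*
$$\mathrm{PB}(B_n)/n^{1-1/d}\to\gamma_d$$
*almost surely and in mean.*

In all remaining proofs we dilate the points to the cube of side $N=n^{1/d}$, and $B$, $K$, $\mu_j$ refer to the dilated points. The claim becomes $\mathrm{PB}(B)/n\to\gamma_d$. For Euclidean distances $K\succeq0$; this classical fact also follows from (15) below.

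**Lemma 3.2.** *For any $n$ points in $[0,N]^d$, we have $\mu_j\le C(n/j)^{1+1/d}$, where $C$ depends only on $d$.*

*Proof.* If $P$ is the orthogonal projection onto a subspace of $e^\perp$ of dimension at least $n-k$, Ky Fan's principle gives
$$\sum_{i\ge k}\mu_i\le\operatorname{tr}(KP).\tag{11}$$
Divide the cube into $\lfloor k^{1/d}\rfloor^d$ equal cubic cells, each of diameter at most $2\sqrt d\,(n/k)^{1/d}$. Let $P_k$ project onto the vectors that sum to zero on every cell. Summing over the nonempty cells $S$,
$$\operatorname{tr}(KP_k)=\sum_S\frac1{|S|}\sum_{u,v\in S}B_{uv}\le2\sqrt d\,n\,(n/k)^{1/d}.$$
For $k=\lceil j/2\rceil$, the left side of (11) is at least $j\mu_j/2$. □

*Proof of Theorem 3.1.* We apply the usual superadditivity method [13] to a spectral quantity. For a finite configuration $\mathcal X$ and $t>0$, let
$$F_t(\mathcal X)=\sum_j\max\{t-\mu_j,0\}=\max\{\operatorname{tr}((tI+B)M):0\preceq M\preceq H\},$$
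where the matrices are those of $\mathcal X$, and $F_t(\emptyset)=0$. This function is translation invariant.

The direct sum of feasible matrices for two disjoint configurations is feasible for their union, so $F_t$ is superadditive. By interlacing and $\mu_j\ge0$, adding a point increases $F_t$ by an amount in $[0,t]$.

Let $f_t(R)$ be the expectation of $F_t$ for a unit-intensity Poisson process in a cube of side $R$. Then $0\le f_t(R)\le tR^d$ and $f_t(R')\ge\lfloor R'/R\rfloor^df_t(R)$. Hence $f_t(R)/R^d$ converges to its supremum.

Replacing the Poisson number of points in $[0,N]^d$ by exactly $n$ changes the expectation by at most $t\sqrt n$. Moving one point changes $F_t$ by at most $t$. The bounded differences inequality and the Borel–Cantelli lemma now show that, almost surely, $F_t/n$ converges to a deterministic limit for every rational $t$.

The functions $t\mapsto F_t/n$ are convex and 1-Lipschitz, with right derivative $\#\{j:\mu_j\le t\}/n$. These derivatives therefore converge wherever the limit is differentiable. By Lemma 3.2 no mass escapes to infinity, so the empirical distribution of the $\mu_j$ has a deterministic weak limit. Equivalently, there is a nonincreasing function $\mu:(0,1)\to[0,\infty)$ such that, almost surely,
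$$\mu_{\lceil sn\rceil}\to\mu(s)\quad\text{for almost every }s\in(0,1).\tag{12}$$

Finally, $\omega_j\le2\pi^2(j/n)^2$, so Lemma 3.2 bounds $\omega_j\mu_j$ by a constant. By (4) and bounded convergence, $\mathrm{PB}(B)/n$ tends almost surely and in mean to
$$\gamma_d=\int_0^1\mu(s)(1-\cos\pi s)\,ds.\tag{13}$$
□

## 4 The size of the constant

In this section we estimate $\gamma_d$ in terms of
$$\tau_d=\frac{\Gamma(\frac{d+1}2)}{\pi\,\Gamma(\frac d2)\,\Gamma(1+\frac d2)^{1/d}}.$$

**Theorem 4.1.** *For every $d\ge2$,*
$$\frac{d+1}{d+2}\Big(\frac{4(d+1)}{d+2}\Big)^{1/d}\ \le\ \frac{\gamma_d}{\tau_d}\ \le\ \int_0^1s^{-1/d}(1-s)\,\pi\sin(\pi s)\,ds.$$

Both estimates use the standard representation
$$\|x\|=\int_{\mathbb R^d}\big(1-\cos2\pi\langle\xi,x\rangle\big)\varphi(\xi)\,d\xi,\qquad \varphi(\xi)=\frac{\Gamma(\frac{d+1}2)}{2\pi^{(d+3)/2}}\|\xi\|^{-d-1}.$$
If $\nu(\xi)$ is the volume of a ball of radius $\|\xi\|$, then
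$$\varphi=\frac{\tau_d}d\,\nu^{-1-1/d},\qquad \int_{\nu\ge s}\varphi=\tau_ds^{-1/d}.\tag{14}$$
Put $z_\xi=(e^{2\pi i\langle\xi,x_j\rangle})_{j=1}^n$. For every real $M\succeq0$ with $Me=0$, the representation gives
$$\operatorname{tr}(KM)=\int\varphi(\xi)\,z_\xi^*Mz_\xi\,d\xi.\tag{15}$$

### 4.1 The upper estimate

We project out the low frequencies. This is analogous to comparing the trailing eigenvalues of a Gram matrix with those of its integral operator [12]. That comparison alone would not give the factor $1-s$, which comes from the following correlation inequality.

**Lemma 4.2.** *Let $x_1,\dots,x_n$ be independent and identically distributed, and let $w$ be a bounded measurable map into $\mathbb R^k$. Let $P$ be the orthogonal projection onto $\{y\in\mathbb R^n:\sum_jy_jw(x_j)=0\}$. If $f$ is measurable with $|f|=1$, and $z=(f(x_j))_j$, then*
$$\mathbb E\,z^*Pz\le\mathbb E\operatorname{tr}P.$$

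*Proof.* Let $Z$ have rows $w(x_j)^\top$, and put $M=(I+tZZ^\top)^{-1}$. Then $0\preceq M\preceq I$, and $M\to P$ as $t\to\infty$. By symmetry, it suffices to show that $\mathbb E[\overline{f(x_1)}M_{12}f(x_2)]\le0$.

Condition on $x_3,\dots,x_n$, and define the bounded positive semidefinite kernel
$$g(x,y)=w(x)^\top\Big(t^{-1}I+\sum_{j\ge3}w(x_j)w(x_j)^\top\Big)^{-1}w(y).$$
By the Schur complement formula, the leading $2\times2$ block of $M$ is the inverse of $I_2+(g(x_u,x_v))_{u,v\le2}$. With $\alpha(x)=1+g(x,x)$, we obtain the uniformly convergent expansion
$$-M_{12}=\frac{g(x_1,x_2)}{\alpha(x_1)\alpha(x_2)-g(x_1,x_2)^2}=\sum_{l\ge0}\frac{g(x_1,x_2)^{2l+1}}{\alpha(x_1)^{l+1}\alpha(x_2)^{l+1}}.$$
Each term is a positive semidefinite kernel in $(x_1,x_2)$, by the Schur product theorem. Since $x_1$ and $x_2$ are independent with the same law, its expectation against $\overline{f(x_1)}f(x_2)$ is nonnegative. □

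*Proof of the upper estimate in Theorem 4.1.* Fix $s,\delta>0$ with $s+\delta<1$. Let $V$ be the space of real trigonometric polynomials whose frequencies $\zeta\in N^{-1}\mathbb Z^d$ satisfy $\nu(\zeta)<s$. Its dimension is $k=(s+o(1))n$.

Let $P_V$ project onto the vectors orthogonal to $(f(x_j))_j$ for all $f\in V$. A nonzero trigonometric polynomial vanishes only on a null set, so almost surely $P_V$ has rank $n-k$. Let $P$ project onto the intersection of the ranges of $P_V$ and of the cell projection $P_{\lceil\delta n\rceil}$ from Lemma 3.2.

We bound $p_n(\xi)=\frac1n\mathbb E\,z_\xi^*Pz_\xi$ in three ways.

(a) Since $P\preceq P_V$, Lemma 4.2 gives $p_n(\xi)\le1-k/n$.

(b) Since $P\preceq P_{\lceil\delta n\rceil}$ and the cells have bounded diameter, $p_n(\xi)\le C\|\xi\|^2$, where $C$ depends only on $d$ and $\delta$.

(c) If $\nu(\xi)<s$, then $p_n(\xi)\to0$. To see this, subtract from $e^{2\pi i\langle\xi,x\rangle}$ its partial Fourier sum on the cube over the frequencies of $V$. This leaves $Pz_\xi$ unchanged, so Parseval's identity gives
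$$p_n(\xi)\le\sum_{\zeta\in N^{-1}\mathbb Z^d,\ \nu(\zeta)\ge s}\ \prod_{l=1}^d\Big(\frac{\sin\pi N(\xi_l-\zeta_l)}{\pi N(\xi_l-\zeta_l)}\Big)^2.$$
Each such $\zeta$ differs from $\xi$ by at least a fixed positive amount in some coordinate. Summing over that coordinate gives $O(1/N)$, and summing over any other gives at most 1.

The function $\varphi(\xi)\min\{1,C\|\xi\|^2\}$ is integrable. By (14), (15) and the reverse Fatou lemma,
$$\limsup_{n\to\infty}\frac1n\mathbb E\operatorname{tr}(KP)\le(1-s)\tau_ds^{-1/d}.$$
The rank of $P$ is at least $n-k-\lceil\delta n\rceil$. Hence (11), (12) and Fatou's lemma bound $\int_{s+\delta}^1\mu$ by the same quantity. Letting $\delta\to0$,
$$\int_s^1\mu(u)\,du\le\tau_d(1-s)s^{-1/d}.$$
Multiply by $\pi\sin\pi s$ and integrate over $(0,1)$. By Fubini's theorem, the left side becomes (13). □

### 4.2 The lower estimate

Here we replace $\varphi$ by a smaller integrable function. Fourier arguments of this kind are familiar from estimates for the least eigenvalue of distance matrices of separated points; see, for example, [2].

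*Proof of the lower estimate in Theorem 4.1.* For $s>0$, let $\psi=\min\{\varphi,(\tau_d/d)s^{-1-1/d}\}$, and let $g$ be its Fourier transform. By (14) and Plancherel's theorem,
$$g(0)=\frac{d+1}d\,\tau_ds^{-1/d},\qquad \int g^2=\frac{2(d+1)}{d+2}\Big(\frac{\tau_d}d\Big)^2s^{-1-2/d}.$$
Let $G$ have zero diagonal and off-diagonal entries $g(x_u-x_v)$. The points have density $1/n$ on the cube, so $\mathbb E\|G\|_F^2\le n\int g^2$.

For $U$ as in (4), the matrix $M=I-\frac12UAU^\top$ satisfies $M\succeq0$, $Me=0$ and $\operatorname{tr}M=n$. By (15) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(KM)\ge\operatorname{tr}\big((g(0)I+G)M\big)\ge ng(0)-\sqrt{n/2}\,\|G\|_F.$$
Minimizing over $U$ and taking expectations gives
$$\gamma_d\ge g(0)-\Big(\frac12\int g^2\Big)^{1/2}=\frac{\tau_ds^{-1/d}}d\Big(d+1-\sqrt{\frac{d+1}{(d+2)s}}\Big).$$
The choice $s=(d+2)/(4(d+1))$ proves the claim. □

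### 4.3 Comparison with other bounds

**Corollary 4.3.** *We have $0.366<\gamma_2<0.508$ and $0.385<\gamma_3<0.484$. Moreover, $\gamma_d<\sqrt e/\pi$ for all $d\ge2$, and*
$$\lim_{d\to\infty}\gamma_d=\frac{\sqrt e}\pi=0.5248\ldots$$

*Proof.* Denote the integral in Theorem 4.1 by $I_d$. Expanding the sine gives the alternating series
$$I_2=\sum_{l\ge0}\frac{(-1)^l\pi^{2l+2}}{(2l+1)!\,(2l+\frac32)(2l+\frac52)},$$
whose first five terms show that $I_2<1.8$. Since $(1-s)\pi\sin\pi s$ is a probability density on $(0,1)$, Jensen's inequality gives $I_d<1.8^{2/d}$. The numerical bounds follow from $\tau_2=0.28209\ldots$ and $\tau_3=0.3266\ldots$

Next, $\Gamma(\frac{d+1}2)\le\sqrt{d/2}\,\Gamma(\frac d2)$ and $\Gamma(1+\frac d2)\ge\sqrt{\pi d}\,(\frac d{2e})^{d/2}$. Therefore
$$\gamma_d<\frac{\sqrt e}\pi\Big(\frac{1.8^4}{\pi d}\Big)^{1/(2d)},$$
which is less than $\sqrt e/\pi$ for $d\ge4$. Finally, both outer expressions in Theorem 4.1 tend to 1, and $\tau_d\to\sqrt e/\pi$ by Stirling's formula. □

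For comparison, the classical nearest-neighbour calculation (see [3]) gives
$$\frac{\mathbb E\,\mathrm{RM}(B_n)}{n^{1-1/d}}\to\alpha_d=\frac{\Gamma(1+\frac1d)\,\Gamma(1+\frac d2)^{1/d}}{\sqrt\pi}.$$
The two-nearest-neighbour bound, which is the Gilmore–Lawler bound for the TSP, has constant $(1+\frac1{2d})\alpha_d$.

| | projected eigenvalue | row minima | two nearest neighbours |
|---|---|---|---|
| $d=2$ | between 0.366 and 0.508 | 0.5 | 0.625 |
| $d=3$ | between 0.385 and 0.484 | $\approx0.554$ | $\approx0.646$ |
| $d\to\infty$ | $\to\sqrt e/\pi$ | $\sim\sqrt{d/(2\pi e)}$ | $\sim\sqrt{d/(2\pi e)}$ |

*Table 1: Coefficients of $n^{1-1/d}$ for uniform points in the unit cube.*

Since $\Gamma(1+\frac1d)>0.885$ and $\Gamma(1+\frac d2)^{1/d}$ increases with $d$, we have $\alpha_d>0.54>\gamma_d$ for all $d\ge3$. In every dimension $d\ge2$, the projected eigenvalue bound is asymptotically weaker than the two-nearest-neighbour bound, and hence weaker than the Held–Karp bound.

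The optimal tour satisfies $\operatorname{opt}(B_n)/n^{1-1/d}\to\beta_d$ almost surely [3], and $\beta_d\sim\sqrt{d/(2\pi e)}$ by a theorem of Rhee [11]. Thus $\mathrm{PB}(B_n)/\operatorname{opt}(B_n)$ converges almost surely to $\gamma_d/\beta_d>0$, and
$$\frac{\gamma_d}{\beta_d}\sim e\sqrt{\frac2{\pi d}}\qquad(d\to\infty).$$

## 5 Concluding remarks

On large random Euclidean instances with a density of bounded support in dimension $d\ge2$, the spectral constraints of the eigenspace relaxation add nothing to the row minima. Once the row sums are equalized, they certify a constant fraction of the tour length for uniform points in a cube. This suggests equalizing the row sums before the decomposition.

Our results concern the ordering of the data used in [6, Section 4.3]. If the cycle is decomposed instead, the constraints imply $0\le Y_{uv}\le1$ and $Ye=2e$, so that version is at least as strong as the two-nearest-neighbour bound.

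Two points remain open. The constants in Theorem 2.1 are not optimized, and the theorem does not apply to instances as small as gr17. Also, our estimate $\gamma_2<0.508$ does not decide whether the projected eigenvalue bound falls below the row minima in the plane, that is, whether $\gamma_2<1/2$.
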